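# Space–Error Trade-offs for Private Matrix Sketches under Rank-One Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random sketch of an $n\times d$ matrix $A$ with $O(1)$ rows estimates $\|Ax\|$ for any fixed unit vector $x$. Upadhyay (2014) used such sketches for streaming linear algebra with $(\varepsilon,\delta)$-differential privacy against rank-one changes of $A$. We determine how small their additive error can be.

Let $\ell=\min\{d,\ln(1/\delta)\}$. Assume that the multiplicative error is constant, that $\varepsilon\le1$, that $\ell\ge C\ln(2/\varepsilon)$, and that entries may be as large as $d/\varepsilon$. For $r\ge1$, every private mechanism that retains $rd$ bits has additive error
$$\Omega\left(\frac{\ell}{\varepsilon\,\min\{r,\ell\}^{1/4}}\right).$$
For $r$ above a constant, one pass over the rows attains this error with $O(rd)$ words. The case $\delta=0$ uses a heavy-tailed Johnson–Lindenstrauss transform that preserves pure privacy.

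In particular, the optimal error under pure privacy is $\Theta(d^{3/4}/\varepsilon)$, and reaching it takes $\Omega(d^2)$ bits. The same error takes only $O(d)$ words once $\delta\ge e^{-d^{3/4}}$.

## 1 Introduction

Many questions about a data matrix $A$ ask for the length of a vector $Ax$. The spread of the data along a direction is one example, and the residual of a proposed regression model is another. By the Johnson–Lindenstrauss lemma, a random sketch $\Omega A$ with a constant number of rows answers any one such question up to a constant factor.

**Motivation of this work.** Upadhyay [Upa14] builds private streaming algorithms from one primitive, *private sketch generation*. Following Blocki et al. [BBDS12], it raises the singular values of $A$ above a threshold and multiplies the result by a Gaussian matrix. The sketch is no larger than a non-private one. Its additive error grows with $\ln(1/\delta)$, and that paper notes that its analysis gives nothing at $\delta=0$.

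We ask how far this error can be reduced, and whether the sketch must grow as a result. We find a trade-off in which the error falls with the fourth root of the space.

**Privacy model used in this paper.** Inputs are real $n\times d$ matrices with $n\ge d$ and entries in $[-\Delta,\Delta]$. Throughout, $0<\varepsilon\le1$, $0\le\delta<1$ and $\Delta\ge d/\varepsilon$. A *word* has $\kappa=\log_2(nd\Delta)$ bits. We write
$$\ell=\min\{d,\ln(1/\delta)\},$$
so $\ell=d$ when $\delta=0$. As in [Upa14], two inputs are *neighbours* if their difference has rank at most one and norm at most one.

**Definition 1.1.** Distributions $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(\mathcal B)\le e^\varepsilon P'(\mathcal B)+\delta$ and $P'(\mathcal B)\le e^\varepsilon P(\mathcal B)+\delta$ for all events $\mathcal B$. A mechanism is *$(\varepsilon,\delta)$-private* if its outputs on neighbours are $(\varepsilon,\delta)$-close. Privacy is *pure* if $\delta=0$.

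### 1.1 Problem Statement and our Results

**Problem 1** ($(\alpha,\tau)$-Norm). Publish an object $Y$ and an estimator such that, for every input $A$ and every unit vector $x$, with probability at least $2/3$,
$$(1+\alpha)^{-1}\|Ax\|-\tau\ \le\ \mathsf{Est}(Y,x)\ \le\ (1+\alpha)\|Ax\|+\tau .$$

A mechanism has *space $S$* if $Y$ is a function of an $S$-bit state and of random coins. The state may be any function of the input and the coins, and it need not be private. Coins are free, whether secret or public. This covers every streaming algorithm with $S$ bits of memory that publishes after its last pass.

> **Theorem (Informal).** Fix $\alpha>0$, and let $\ell\ge C\ln(2/\varepsilon)$ and $C\le r\le\ell$ for a large constant $C$. There is a private one-pass mechanism for row-wise streams that solves $(\alpha,\tau)$-Norm in $O(rd)$ words with $\tau=O(\ell/(\varepsilon r^{1/4}))$. Every private mechanism with $rd$ bits has $\tau=\Omega(\ell/(\varepsilon r^{1/4}))$. With unlimited space, $\tau=\Omega(\ell^{3/4}/\varepsilon)$.

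The precise statements are Theorems 3.2 and 4.1.

| Result | Privacy | Space | Additive error $\tau$ |
|---|---|---|---|
| Sketch of [BBDS12, Upa14] | $\delta>0$ | $O(d)$ words | $O(\ln^{3/2}(1/\delta)/\varepsilon)$ |
| Theorem 3.2 | $\delta\ge0$ | $O(rd)$ words | $O(\ell/(\varepsilon r^{1/4}))$ |
| Theorem 4.1 | $\delta\ge0$ | $rd$ bits | $\Omega(\ell/(\varepsilon r^{1/4}))$ |
| Theorem 4.1 | $\delta\ge0$ | unlimited | $\Omega(\ell^{3/4}/\varepsilon)$ |

*Table 1: Bounds for Problem 1, under the assumptions of the informal theorem.*

**Space optimality of the data structures.** Take $\delta=0$, constant $\varepsilon$, and $\tau=Cd^{3/4}/\varepsilon$. This error is achievable, but it requires $\Omega(d^2)$ bits. With $\delta=e^{-d^{3/4}}$, it is achievable in $O(d)$ words. Pure and approximate privacy therefore differ almost quadratically in space at the same accuracy. Section 5 gives a similar trade-off for mechanisms whose input is a covariance matrix.

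**Scope.** The lower bound concerns the sketching primitive of [Upa14]. We do not claim it for the one-shot problems of low-rank approximation, regression and matrix multiplication studied there. It uses arbitrary rank-one changes, so we also do not claim it for privacy against a change of a single row.

### 1.2 Our Techniques

**A purely private sketch.** The likelihood ratio of two Gaussian sketches is unbounded. We multiply the Gaussian matrix on the left by the inverse square root of an independent Wishart matrix. The density of the sketch then becomes a ratio of powers of two volumes, and each volume is stable under rank-one changes.

**The lower bound.** The hard input is a multiple of $[\,W,\,-I\,]$ with $W$ Gaussian. A query is a random kernel vector $(s,Ws)$ perturbed by noise of level $u$. An accurate sketch yields a test that distinguishes $u=\gamma$ from $u=K\gamma$, where $K$ is a constant. We show that the acceptance probability of any test changes at rate $O(\sqrt r)$ in $u$ at the relevant scale. This forces $\gamma=\Omega(r^{-1/2})$.

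The rate is a correlation between the Hessian of the test and the second moments of the kernel vectors. Privacy controls the first factor. It bounds the spectral norm of the gradient of the log-likelihood, and this makes the Hessian small on average over the kernel. Space controls the second factor. We estimate the average Hessian from the action of $W$ on half of the directions. On the other half, $W$ remains nearly Gaussian even when the output is known.

**Related Works.** Blocki et al. [BBDS12] introduced private Gaussian sketches with per-query accuracy, and Sheffet [She15] lowered their threshold. Both require $\delta>0$. Without privacy, answering all norm queries simultaneously takes $\Omega(d^2)$ bits [ACK+16], whereas Problem 1 takes $O(d)$ words. The space lower bounds of [Upa16] hold for private and non-private algorithms alike, so they do not measure a cost of privacy.

Dinur et al. [DSWZ23] separate private from non-private space under cryptographic assumptions. The closest result to ours is the unconditional separation of Epasto, Lyu and Manurangsi [ELM26], which concerns working memory under user-level privacy and continual release. Ours concerns a single release, is tight along the whole trade-off up to the word size, and separates pure from approximate privacy.

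Several ingredients have precedents. The hard instance resembles the vector-in-subspace problem studied in [KR11]. Gradients of log-likelihoods appear in the score attack [CWZ23], though there the likelihood is that of the data. Our use of half of the directions is inspired by correlation rounding [RT12] and by the theory of low-complexity gradients [Eld18]. The heavy-tailed distribution we use is the classical matrix $t$ distribution [Dic67].

## 2 Notations and Basic Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,X'\rangle=\operatorname{tr}(X^{\mathsf T}X')$. For a random matrix, $\|X\|_{L^2}=(\mathbb E\|X\|_F^2)^{1/2}$. Mutual information $\mathsf I$ is measured in nats. Outputs lie in a standard Borel space. A mechanism with space $S$ satisfies $\mathsf I(A;Y)\le S$ under every input distribution, as one sees by conditioning on its coins.

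**The sphere.** The unit sphere of $\mathbb R^m$ contains a set $\mathcal N$ of at most $9^m$ points such that $\|X\|\le2\max_{v,v'\in\mathcal N}v^{\mathsf T}Xv'$ for all $m\times m$ matrices $X$ [Ver18].

**Lemma 2.1.** Let $s,s'$ be independent and uniform on the sphere of radius $\sqrt m$ in $\mathbb R^m$. Put $P_s=I-ss^{\mathsf T}/m$ and $\rho=\langle s,s'\rangle/m$.

(a) $\mathbb E ss^{\mathsf T}=I$, and $\|\mathbb E[v(s)s^{\mathsf T}]\|_F^2\le\mathbb E\|v(s)\|^2$ for every vector-valued function $v$.

(b) $\mathbb E\rho^2=1/m$ and $\mathbb E|\rho|^3\le2m^{-3/2}$. If $Q$ is symmetric with trace zero, then $\mathbb E(s^{\mathsf T}Qs)^2\le2\|Q\|_F^2$.

(c) If $\psi:\mathbb R^m\to\mathbb R^m$ is smooth with Jacobian $\partial\psi$, then $\mathbb E[\partial\psi(s)P_s]=(1-1/m)\,\mathbb E[\psi(s)s^{\mathsf T}]$.

The inequality in (a) is Bessel's. Part (b) follows because the fourth moments of $s$ are $m/(m+2)$ times those of a standard Gaussian vector. Part (c) is the divergence theorem on the sphere.

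**Gaussian distributions.** A *standard Gaussian* matrix has independent $\mathcal N(0,1)$ entries.

**Lemma 2.2.**

(a) [Ver18] If $G$ is standard Gaussian with at most $m$ rows and columns, then $\Pr[\|G\|>2\sqrt m+t]\le e^{-t^2/2}$. Also $\Pr[\chi_r>\sqrt r+t]\le e^{-t^2/2}$, and $\Pr[|\chi_r^2/r-1|>t]\le2e^{-rt^2/8}$ for $0<t<1$.

(b) [Mui82] Let $M=G_0G_0^{\mathsf T}$, where $G_0$ is standard Gaussian of size $r\times(2r-1)$. Then $M$ has density proportional to $\det(M)^{(r-2)/2}e^{-\operatorname{tr}M/2}$ on the positive definite matrices. For every unit vector $v$, $1/(v^{\mathsf T}M^{-1}v)$ is distributed as $\chi_r^2$.

(c) Let $P$ have density $L$ with respect to a standard Gaussian measure, and relative entropy $\mathsf D$ from it. Then $X\sim P$ can be coupled with a standard Gaussian $X'$ so that $\mathbb E\|X-X'\|^2\le2\mathsf D$ [Tal96]. If $L$ is smooth and positive, then $\mathsf D\le\frac12\mathbb E_P\|\nabla\ln L\|^2$ [Gro75].

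**Differential privacy.** Closeness is preserved by post-processing. Suppose two laws are mixtures over the same random variable, and their components are $(\varepsilon,\delta)$-close outside an event of probability $\delta'$. Then the mixtures are $(\varepsilon,\delta+\delta')$-close.

**Lemma 2.3** [DR14]. For $\varepsilon\le1$ and $\delta>0$, the laws $\mathcal N(\mu,w^2I)$ and $\mathcal N(\mu',w^2I)$ are $(\varepsilon,\delta)$-close if $w\ge2\|\mu-\mu'\|\sqrt{\ln(2/\delta)}/\varepsilon$.

## 3 Private Sketch Generation for All $\delta\ge0$

> Given $A$ and parameters $r,w$, let $\widehat A=\binom{wI_d}{A}$. Draw a standard Gaussian $r\times(d+n)$ matrix $G=[G_1,G_2]$, and choose $M$ in one of two ways.
>
> $\mathsf{PSG}_{\mathrm G}$: set $M=rI_r$.
>
> $\mathsf{PSG}_t$: draw $M$ independently, as in Lemma 2.2(b).
>
> Put $\Omega=M^{-1/2}G$ and return $Y=\Omega\widehat A=M^{-1/2}(wG_1+G_2A)$.

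*Figure 1: The Gaussian sketch and the matrix $t$ sketch.*

**Theorem 3.1.**

(i) If $\delta>0$, $r\le\ln(4/\delta)$ and $w\ge6\ln(4/\delta)/\varepsilon$, then $\mathsf{PSG}_{\mathrm G}$ is $(\varepsilon,\delta)$-private.

(ii) If $w\ge(2d+3r)/\varepsilon$, then $\mathsf{PSG}_t$ is $(\varepsilon,0)$-private.

(iii) In both variants, $\Pr\big[\,|\|\Omega v\|^2-1|>\eta\,\big]\le4e^{-r\eta^2/72}$ for every unit vector $v$ and $0<\eta\le1$.

The first variant is the sketch of [BBDS12, Upa14], and part (i) is a routine analysis of it. Part (ii) is what removes $\delta$.

*Proof.* Let the neighbours differ by $yz^{\mathsf T}$, where $\|y\|,\|z\|\le1$.

(i) Condition on $G_2$. The two laws of $wG_1+G_2A$ are Gaussian, and their means are at distance at most $\|G_2y\|$. This is at most $3\sqrt{\ln(4/\delta)}$ except with probability $\delta/2$. Apply Lemma 2.3 with $\delta/2$.

(ii) Let $\Sigma=\widehat A^{\mathsf T}\widehat A$ and $\nu=d+2r-1$. Given $M$, the density of $Y$ is a constant times
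$$\det(\Sigma)^{-r/2}\det(M)^{d/2}\exp\left(-\tfrac12\operatorname{tr}(MY\Sigma^{-1}Y^{\mathsf T})\right).$$
Integrate against the density of $M$, using the substitution $M\mapsto V^{-1/2}MV^{-1/2}$ with $V=I+Y\Sigma^{-1}Y^{\mathsf T}$. The density of $Y$ is then
$$c_{r,d}\det(\Sigma)^{-r/2}\det(V)^{-\nu/2}=c_{r,d}\,\frac{\det(\Sigma)^{(\nu-r)/2}}{\det(\Sigma+Y^{\mathsf T}Y)^{\nu/2}}.\tag{1}$$

Write $\operatorname{vol}(X)=\det(X^{\mathsf T}X)^{1/2}$. The last fraction equals $\operatorname{vol}(\widehat A)^{\nu-r}/\operatorname{vol}\binom{\widehat A}{Y}^{\nu}$. Move $A$ along the segment to its neighbour. Both matrices contain the block $wI$ throughout, so their pseudoinverses have norm at most $1/w$. The derivative of $\ln\operatorname{vol}(X)$ in the direction $yz^{\mathsf T}$ is $z^{\mathsf T}X^+y$, with $y$ padded by zeros. Each log-volume therefore changes by at most $1/w$. The log-density changes by at most $(2\nu-r)/w\le\varepsilon$.

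(iii) The variable $\|\Omega v\|^2$ is $\chi_r^2/r$ in the first variant. In the second it is a ratio of two independent $\chi_r^2$ variables, by Lemma 2.2(b). Apply Lemma 2.2(a) with $t=\eta/3$. ∎

We now turn this into a bound in bits. We count the memory kept between rows. Sampling and arithmetic within a step, including the final output step, are exact.

**Theorem 3.2.** For each $\alpha>0$ there is $r_0$ such that the following holds for all integers $r_0\le r\le\ell$. There is an $(\varepsilon,\delta)$-private mechanism for $(\alpha,\tau)$-Norm with $\tau=O(\ell/(\varepsilon r^{1/4}))$. It makes one pass over the rows, and its memory and output take $O(rd\kappa)$ bits.

*Proof.* Put $w=50\ell/\varepsilon$. Use $\mathsf{PSG}_{\mathrm G}$ if $\ell<d$, and $\mathsf{PSG}_t$ otherwise. By Theorem 3.1, the exact sketch $Y$ is $(\varepsilon/4,\delta/2)$-private.

**The data structure.** Let $R=\lceil nd\Delta\rceil^{10}$. When a row $a_i^{\mathsf T}$ arrives, draw column $g_i$ of $G_2$ and clip its entries to $[-R,R]$. Round the entries of $g_ia_i^{\mathsf T}$ to multiples of $R^{-4}$, and add the result to an accumulator $\widetilde Z$.

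At the end, compute $M^{-1/2}(wG_1+\widetilde Z)$. Clip its entries to $[-R,R]$ and round them to multiples of $1/R$. This gives a point $\widetilde Y$ of a finite grid $\mathcal Y$. With probability $1/100$, replace it by a uniform point of $\mathcal Y$. Every stored entry takes $O(\kappa)$ bits.

**Privacy guarantee.** Except with probability $e^{-R}/2$, no $g_i$ is clipped, and then $\|\widetilde Z-G_2A\|_F\le R^{-3}$. By Lemma 2.3, the laws of $wG_1+\widetilde Z$ and $wG_1+G_2A$ are $(\varepsilon/4,e^{-R})$-close. Chain this bound, for each of two neighbours, with the privacy of $Y$. Before the uniform replacement, the mechanism is $(3\varepsilon/4,\ \delta+3e^{-R})$-private.

The replacement, a standard device, adds mass at least $1/(100|\mathcal Y|)$ to each nonempty event. Since $\ln|\mathcal Y|\le d^2\ln(3R^2)$, we have $3e^{-R}\le\varepsilon/(100|\mathcal Y|)$. The factor $e^\varepsilon$ on the added mass thus absorbs the term $3e^{-R}$, which gives $(\varepsilon,\delta)$-privacy.

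**Utility guarantee.** For $r\ge3$ we have $\mathbb E\operatorname{tr}M^{-1}\le3$ and $\mathbb E\|Y\|_F^2\le3\|\widehat A\|_F^2$. With probability at least $0.98$, there is no clipping or replacement, $\|M^{-1/2}\|\le R$, and $\|Y\|_F\le\sqrt R$. In that case $\|\widetilde Y-Y\|_F\le2d/R$, so $\|\widetilde Yx\|^2$ and $\|Yx\|^2$ differ by at most $1$.

Let $\eta=15/\sqrt r$, and choose $r_0$ so that $\eta\le\alpha/(1+\alpha)$. Since $\|\widehat Ax\|^2=\|Ax\|^2+w^2$, Theorem 3.1(iii) gives, with probability at least $2/3$,
$$\left|\,\|\widetilde Yx\|^2-w^2-\|Ax\|^2\right|\le\eta\|Ax\|^2+\eta w^2+1 .$$
The estimator $\max\{0,\|\widetilde Yx\|^2-w^2\}^{1/2}$ therefore has $\tau=(\eta w^2+1)^{1/2}=O(\ell/(\varepsilon r^{1/4}))$. ∎

## 4 The Lower Bound

**Theorem 4.1.** For each $\alpha>0$ there are $c,C>0$ such that the following holds whenever $\ell\ge C\ln(2/\varepsilon)$. Every $(\varepsilon,\delta)$-private mechanism for $(\alpha,\tau)$-Norm with space $S\le\infty$ satisfies
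$$\tau\ \ge\ \frac{c\,\ell}{\varepsilon\,\min\{\ell,\ 1+S/d\}^{1/4}} .$$

The proof rests on a statement about one Gaussian block. Call an $m\times m$ matrix *tame* if its norm is at most $11\sqrt m$. Take the following independent variables: standard Gaussian $m\times m$ matrices $T_0$ and $T^*$, a vector $s$ as in Lemma 2.1, and a standard Gaussian $z\in\mathbb R^{2m}$. For a parameter $\gamma>0$, define
$$T_u=e^{-u}T_0+\sqrt{1-e^{-2u}}\;T^*,\qquad q_u=\big(s,\ T_us/\sqrt m\big)+\sqrt\gamma\,z .$$

**Lemma 4.2.** For each $K\ge1$ there are $\theta\in(0,1/K]$ and $m_0$ with the following property. Let $m\ge m_0$ be even, let $e^{-m}\le\varepsilon_0\le2$, and put $h=6\varepsilon_0/(\theta\sqrt m)$. Let $Y$ be the output of a randomized map applied to $T_0$. Suppose its outputs are $(\varepsilon_0,e^{-8m})$-close on any two tame matrices whose difference has rank one and norm at most $h$. Put
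$$r=\min\{m,\ 1+\mathsf I(T_0;Y)/m\},\qquad\gamma=\theta/\sqrt r .$$
Then $(Y,q_\gamma)$ and $(Y,q_{K\gamma})$ have total variation distance at most $1/10$.

*Proof of Theorem 4.1.* Let $K=100(1+\alpha)^4$ and $\varepsilon_0=\varepsilon$. Let $m$ be the largest even integer not exceeding $\ell/9$. If $C$ is large, then $m$ is as large as we need, $\varepsilon\ge e^{-m}$, and $\delta\le e^{-9m}$.

**The hard input.** Put $\lambda=\sqrt m/h=\theta m/(6\varepsilon_0)$. Define
$$A(T)=\lambda\,[\,T/\sqrt m,\ -I_m\,]$$
for tame $T$, and $A(T)=0$ otherwise. Its entries are at most $11\lambda\le\Delta$ in absolute value.

Take $p=\lfloor d/(2m)\rfloor\ge d/(4m)$ independent standard Gaussian matrices $T^{(i)}$. The input is block diagonal with blocks $A(T^{(i)})$, padded with zeros. By independence, $\sum_i\mathsf I(T^{(i)};Y)\le S$. Hence some block, which we call $T_0$, has $\mathsf I(T_0;Y)\le4mS/d$.

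Regard the other blocks as internal randomness. A rank-one change of norm at most $h$ between tame values of $T_0$ produces neighbouring inputs. So Lemma 4.2 applies, with $r\le4\min\{\ell,1+S/d\}$.

**The queries.** Let $x_u$ be $q_u/\|q_u\|$, placed in the coordinates of the chosen block. Write $z=(z_1,z_2)$. Given $s$ and $z_1$, the vector $[T_0/\sqrt m,-I]\,q_u$ has independent centred Gaussian coordinates of variance
$$\tfrac1m\big\|(1-e^{-u})s+\sqrt\gamma z_1\big\|^2+1-e^{-2u}+\gamma .$$
With probability $1-o(1)$ as $m\to\infty$, this variance is $(2+o(1))(1-e^{-u}+\gamma)$, the matrix $T_0$ is tame, and $\|q_u\|^2=(2+o(1))(1+\gamma)m$. Thus, with probability $1-o(1)$,
$$\|Ax_u\|^2=(1+o(1))\,\lambda^2\,\frac{1-e^{-u}+\gamma}{1+\gamma}.$$
Since $K\gamma\le1$, this gives
$$\|Ax_\gamma\|\le2\lambda\sqrt\gamma,\qquad\|Ax_{K\gamma}\|\ge\tfrac12\lambda\sqrt{K\gamma}=5(1+\alpha)^2\lambda\sqrt\gamma.\tag{2}$$

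Suppose $\tau\le\lambda\sqrt\gamma$. The input and the query are independent of the mechanism's coins, so the accuracy guarantee applies. With probability $2/3-o(1)$, the estimate at $x_\gamma$ is at most $3(1+\alpha)\lambda\sqrt\gamma$. With probability $2/3-o(1)$, the estimate at $x_{K\gamma}$ is at least $4(1+\alpha)\lambda\sqrt\gamma$. The total variation distance is then at least $1/3-o(1)$, contradicting Lemma 4.2. Therefore
$$\tau>\lambda\sqrt\gamma=\frac{\theta^{3/2}m}{6\varepsilon r^{1/4}},$$
which proves the theorem. ∎

*Proof of Lemma 4.2.* In this proof $C$ denotes absolute constants, independent of $K$ and $\theta$. We choose $\theta$ at the end and take $m$ large in terms of $\theta$. In particular, $\gamma\ge\theta/\sqrt m\ge1/m$.

Fix $u\ge\gamma$, and write $T=T_u$, $W=T/\sqrt m$, $a=e^{-u}$ and $b=\sqrt{1-a^2}$. Then $T_0=aT+bZ$, where $Z$ is standard Gaussian and independent of $T$. Also $a^2/b^2\le1/(2\gamma)$.

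**Step 1: Privacy bounds the gradient of the log-likelihood.** Given $Y=y$, the density $p_y$ of $T$ is a mixture of the Gaussian densities $\mathcal N(aT_0,b^2I)$. Let $L_y$ be $p_y$ divided by the standard Gaussian density. Let $P_T$ be the law of the output on $aT+bZ$, for fixed $T$. By Bayes' rule, $y\mapsto L_y(T)$ is the density of $P_T$ with respect to the law of $Y$.

The function $\ln L_y(T)+a^2\|T\|_F^2/(2b^2)$ is the logarithm of a Laplace transform. Hence $\ln L_y(T)+\|T\|_F^2/(4\gamma)$ is convex. Differentiating the mixture gives
$$\Xi:=\nabla\ln L_Y(T)=\frac ab\,\mathbb E[Z\mid T,Y].\tag{3}$$

Fix $T$ with $\|T\|\le4\sqrt m$, and let $E=h\,vv'^{\mathsf T}$ with $v,v'\in\mathcal N$. Except with probability $e^{-8m}$, we have $\|Z\|\le6\sqrt m$. Both $aT+bZ$ and $a(T+E)+bZ$ are then tame. So $P_T$ and $P_{T+E}$ are $(\varepsilon_0,2e^{-8m})$-close.

Apply this to the event $\mathcal B=\{y:L_y(T+E)>e^{2\varepsilon_0}L_y(T)\}$. We obtain $(e^{2\varepsilon_0}-e^{\varepsilon_0})P_T(\mathcal B)\le2e^{-8m}$, and so $P_T(\mathcal B)\le2e^{-7m}$. Outside $\mathcal B$, convexity gives $\langle\Xi,E\rangle\le2\varepsilon_0+h^2/(4\gamma)$. Dividing by $h$,
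$$v^{\mathsf T}\Xi v'\le\frac{\theta\sqrt m}{3}+\frac3{\theta^2}\le\frac{\theta\sqrt m}{2}.$$
A union bound over at most $81^m$ pairs, together with Lemma 2.2(a), yields
$$\Pr\big[\,\|T\|>4\sqrt m\ \text{ or }\ \|\Xi\|>\theta\sqrt m\,\big]\le e^{-m}.\tag{4}$$

Put $\Gamma=(T-\Xi)/\sqrt m=-\nabla\ln p_Y(T)/\sqrt m$. Outside the event in (4), $\|W\|\le4$ and $\|\Gamma\|\le5$. By (3) and $\gamma\ge1/m$, every integrand below has second moment at most a fixed power of $m$. By Cauchy–Schwarz, an event of probability $O(e^{-m})$ contributes at most $1/m$ to its expectation. We may therefore use these norm bounds inside expectations at an additive cost of $1/m$.

The log-Sobolev inequality in Lemma 2.2(c) gives $\mathsf I(T;Y)\le\frac12\mathbb E\|\Xi\|_F^2\le\frac12\theta^2m^2+1$. Data processing gives $\mathsf I(T;Y)\le\mathsf I(T_0;Y)$. Together they imply
$$\mathsf I(T;Y)+1\le m\min\{r,\theta^2m\}.\tag{5}$$

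Finally, let $f(Y,T)$ be bounded and smooth in $T$, with bounded gradient. For a fixed matrix $V$, integration by parts against $p_Y$ gives
$$\mathbb E\langle\nabla_Tf,V\rangle=\sqrt m\;\mathbb E\big[f\,\langle\Gamma,V\rangle\big].\tag{6}$$

**Step 2: The rate of change of a test.** Fix a measurable test $\phi_0(y,x)\in[0,1]$, and let $F(u)=\mathbb E\phi_0(Y,q_u)$. Define
$$\phi(y,x)=\mathbb E_z\,\phi_0(y,x+\sqrt\gamma z).$$
Write $x=(s,t)$. Let $g=\nabla_t\phi$, and let $J=[B,H]$ be the Jacobian of $g$, where $B=\partial_sg$ and $H=\partial_tg$. The matrix $H$ is symmetric.

Each derivative of $\phi$ in $x$ is bounded. We have $\nabla\phi=\gamma^{-1/2}\mathbb E[\phi_0z]$ and $\nabla^2\phi=\gamma^{-1}\mathbb E[\phi_0(zz^{\mathsf T}-I)]$, so Bessel's inequality gives
$$\|g\|\le\gamma^{-1/2},\qquad\|J\|_F\le\sqrt2/\gamma.\tag{7}$$

From now on these functions are evaluated at $(Y,s,t)$ with $t=Ws$. Given $(T_0,Y,s)$, the law of $t$ evolves in $u$ by the Ornstein–Uhlenbeck semigroup. Therefore
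$$F'(u)=\mathbb E\big[\operatorname{tr}H-\langle t,g\rangle\big].\tag{8}$$

**Step 3: The averaged Jacobian is small.** Let $\mathbb E_s$ average over $s$ with $(Y,T)$ fixed. Define
$$\bar J=[\bar B,\bar H]=\mathbb E_sJ,\qquad D=\mathbb E_s[gs^{\mathsf T}],\qquad Q=\mathbb E_s[\phi\,(ss^{\mathsf T}-I)],\qquad\zeta=\frac1{\gamma\sqrt m}.$$
We claim that
$$\|\bar J\|_{L^2}\le C(1+\zeta).\tag{9}$$
We bound $Q$, $D$, $\bar H$ and $\bar B$ in turn.

*The matrix $Q$.* It is symmetric with trace zero. By Lemma 2.1(b), $\|Q\|_F^2=\mathbb E_s[\phi\,s^{\mathsf T}Qs]\le\sqrt2\|Q\|_F$. Hence $\|Q\|_F\le\sqrt2$ and $\mathbb E_s|s^{\mathsf T}Qs|\le2$.

*An identity for two queries.* Let $s'$ be an independent copy of $s$, and let $\rho=\langle s,s'\rangle/m$. A prime on a function denotes evaluation at $(Y,s',Ws')$. Moving $T$ in the direction $V=e_i(P_ss')^{\mathsf T}/\sqrt m$ leaves $Ws$ unchanged and moves $Ws'$ at velocity $(1-\rho^2)e_i$.

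Let $\psi$ be a vector function and $\chi$ a scalar function of $(Y,s,t)$, both smooth and bounded with bounded derivatives. Let $\omega(s,s')$ be a bounded weight. Condition on $s,s'$, apply (6) to $f=\omega\psi_i\chi'$, and sum over $i$. This gives
$$\mathbb E\big[\omega\,(1-\rho^2)\,\langle\psi,(\nabla_t\chi)'\rangle\big]=\mathbb E\big[\omega\,\chi'\;\psi^{\mathsf T}\Gamma P_ss'\big].\tag{10}$$

*The matrix $D$.* Use (10) with $\psi=g$, $\chi=\phi$ and $\omega=\langle s,s'\rangle=m\rho$. By (7) and Lemma 2.1(b), the left side is
$$\|D\|_{L^2}^2-m\,\mathbb E[\rho^3\langle g,g'\rangle]\ \ge\ \|D\|_{L^2}^2-2\zeta .$$
On the right side, $\mathbb E_{s'}[\phi's's'^{\mathsf T}]$ equals $Q$ plus a multiple of the identity. That multiple drops out because $P_ss=0$. What remains is
$$\mathbb E[g^{\mathsf T}\Gamma P_sQs]=\mathbb E\langle D,\Gamma Q\rangle-\tfrac1m\mathbb E\big[(g^{\mathsf T}\Gamma s)(s^{\mathsf T}Qs)\big]\le\mathbb E\Big[\|\Gamma\|\Big(\sqrt2\|D\|_F+\frac2{\sqrt{\gamma m}}\Big)\Big].$$
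Thus $\|D\|_{L^2}^2\le2\zeta+5\sqrt2\,\|D\|_{L^2}+11$, and so $\|D\|_{L^2}\le C(1+\zeta)$.

*The matrix $\bar H$.* Use (10) with $\psi=He_j$, $\chi=g_j$ and $\omega=1$, and sum over $j$. The left side is
$$\mathbb E[(1-\rho^2)\langle H,H'\rangle]\ \ge\ \|\bar H\|_{L^2}^2-2\zeta^2 .$$
The right side is
$$\mathbb E[g'^{\mathsf T}H\Gamma P_ss']=\mathbb E\langle D,\bar H\Gamma\rangle-\tfrac1m\mathbb E\big[(Ds)^{\mathsf T}H\Gamma s\big]\le\mathbb E\big[\|\Gamma\|\,\|D\|_F\,(\|\bar H\|_F+\sqrt2\zeta)\big],$$
where we used (7) and $\mathbb E_s\|Ds\|\le\|D\|_F$. Thus
$$\|\bar H\|_{L^2}^2\le2\zeta^2+5\|D\|_{L^2}\big(\|\bar H\|_{L^2}+\sqrt2\zeta\big)+1,$$
and so $\|\bar H\|_{L^2}\le C(1+\zeta)$.

*The matrix $\bar B$.* The map $s\mapsto g(Y,s,Ws)$ has Jacobian $B+HW$. Lemma 2.1(c) gives
$$\mathbb E_s[(B+HW)P_s]=(1-1/m)\,D.\tag{11}$$
Equivalently,
$$\bar B=-\bar HW+(1-1/m)D+\tfrac1m\mathbb E_s\big[(B+HW)ss^{\mathsf T}\big].$$
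Apply Lemma 2.1(a) with $v=(B+HW)s$. By (7), the last term has Frobenius norm at most $\sqrt2\,\zeta(1+\|W\|)$. This proves (9).

**Step 4: Using the information bound.** Now let $s'$ be uniform among the vectors of norm $\sqrt m$ orthogonal to $s$, and let $t'=Ws'$. Then $\mathbb E[s's'^{\mathsf T}\mid s]=\frac m{m-1}P_s$. By (11),
$$\mathbb E\big[t'^{\mathsf T}(Bs'+Ht')\big]=\mathbb E\langle W,D\rangle=\mathbb E\langle t,g\rangle .$$
Substituting in (8),
$$F'(u)=-\mathbb E\big\langle J,\ [\,t's'^{\mathsf T},\ t't'^{\mathsf T}-I\,]\big\rangle.\tag{12}$$

Let $k=m/2$. Draw independent copies $s_1,\dots,s_k$ of $s$. Let the columns of $U\in\mathbb R^{m\times k}$ be a uniformly random orthonormal basis of their orthogonal complement. These choices are independent of $(Y,T)$. Put
$$X=TU,\qquad\widehat J=\frac1k\sum_{i=1}^kJ(Y,s_i,Ws_i),\qquad\Phi(X)=\frac1k\big[\,\sqrt m\,XU^{\mathsf T},\ XX^{\mathsf T}-kI\,\big].$$
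Each pair $(s_i,\sqrt m\,Ue_j)$ is distributed as $(s,s')$. Averaging (12) over $i$ and $j$ gives
$$F'(u)=-\mathbb E\langle\widehat J,\Phi(X)\rangle .$$
The terms of $\widehat J$ are independent given $(Y,T)$. By (7) and (9),
$$\|\widehat J\|_{L^2}^2\le\|\bar J\|_{L^2}^2+\frac{2}{k\gamma^2}\le C(1+\zeta)^2.\tag{13}$$

Let $\mathcal R=(s_1,\dots,s_k,U,Ts_1,\dots,Ts_k)$. The matrix $\widehat J$ is a function of $(Y,\mathcal R)$. The matrix $X$ is standard Gaussian and independent of $\mathcal R$. Therefore
$$\mathsf I(X;Y,\mathcal R)=\mathsf I(X;Y\mid\mathcal R)\le\mathsf I(X,\mathcal R;Y)\le\mathsf I(T;Y).$$
Apply the coupling of Lemma 2.2(c) conditionally on $(Y,\mathcal R)$. It gives a standard Gaussian matrix $X'$, independent of $(Y,\mathcal R)$, with $\mathbb E\|X-X'\|_F^2\le2\,\mathsf I(T;Y)$. In particular, $\mathbb E[\Phi(X')\mid Y,\mathcal R]=0$.

Moreover,
$$\|\Phi(X)-\Phi(X')\|_F\le\frac{\sqrt m+\|X\|+\|X'\|}{k}\,\|X-X'\|_F .$$
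Both $\|X\|$ and $\|X'\|$ are at most $4\sqrt m$, except with probability $2e^{-2m}$. By (5),
$$\|\Phi(X)-\Phi(X')\|_{L^2}^2\le C\,\frac{\mathsf I(T;Y)+1}{m}\le C\min\{r,\theta^2m\}.$$
Cauchy–Schwarz and (13) now give
$$|F'(u)|=\big|\mathbb E\langle\widehat J,\Phi(X)-\Phi(X')\rangle\big|\le C\Big(1+\frac1{\gamma\sqrt m}\Big)\min\{\sqrt r,\ \theta\sqrt m\}\le\frac{2C\theta}{\gamma}.$$

This holds for all $u\ge\gamma$, so $|F(K\gamma)-F(\gamma)|\le2CK\theta$. Take $\theta=1/(20CK)$, with $C\ge1$. Since the test $\phi_0$ was arbitrary, the lemma follows. ∎

### 4.1 Tightness of Bounds and Comparison with Earlier Works

Theorems 3.2 and 4.1 determine the optimal error, $\Theta(\ell^{3/4}/\varepsilon)$, up to a constant factor. They determine the space along the trade-off up to the factor $\kappa$. When $\ell=O(\kappa)$, this factor hides the growth in space, and only the statement about error is informative. The two effects are furthest apart at $\delta=0$.

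At the sketch size of [Upa14], which is $O(d)$ words for constant $\alpha$, the error can be lowered to $O(\ell/\varepsilon)$. No mechanism of that size improves on this by more than a factor $O(\kappa^{1/4})$.

The proof uses space only through $\mathsf I(A;Y)\le S$. Consequently, a purely private release with error $O(d^{3/4}/\varepsilon)$ must have mutual information $\Omega(d^2)$ with the hard input, and no post-processing can shrink it to $o(d^2)$ bits while keeping that error. The lower bound also holds for any neighbour relation that contains ours, such as unit changes in the Frobenius or spectral norm.

## 5 An Application to Covariance Matrices

Suppose the input is a positive semidefinite $d\times d$ matrix $\Sigma_0$ with $\|\Sigma_0\|\le\Delta$. Two such inputs are neighbours if they differ by $\pm vv^{\mathsf T}$ with $\|v\|\le1$. This models adding or removing one record when the mechanism sees only the covariance matrix, and not the individual records. The task is Problem 1 with $x^{\mathsf T}\Sigma_0x$ in place of $\|Ax\|$.

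**Theorem 5.1.** Fix $\alpha>0$, and let $\ell\ge C\ln(2/\varepsilon)$ for a large enough $C=C(\alpha)$. In this model, every $(\varepsilon,\delta)$-private mechanism with space $S$ has
$$\tau=\Omega\left(\frac{\ell}{\varepsilon\sqrt{\min\{\ell,1+S/d\}}}\right).$$
For $r_0\le r\le\ell$, error $O(\ell/(\varepsilon\sqrt r))$ is achievable with space $O(rd\kappa)$.

*Proof.* **Lower bound.** Follow the proof of Theorem 4.1 with $\varepsilon_0=2\varepsilon$, using the blocks $\Sigma_0(T)=A(T)^{\mathsf T}A(T)/(24\lambda)$. For tame $T$ we have $\|A(T)\|\le12\lambda$.

Let $T,T'$ be tame and differ by a rank-one matrix of norm at most $h$. Write $A(T')-A(T)=yz^{\mathsf T}$ with $\|y\|,\|z\|\le1$, and put $z'=(A(T)+A(T'))^{\mathsf T}y/(24\lambda)$. Then $\|z'\|\le1$, and
$$\Sigma_0(T')-\Sigma_0(T)=\tfrac12\big(zz'^{\mathsf T}+z'z^{\mathsf T}\big)=v_+v_+^{\mathsf T}-v_-v_-^{\mathsf T},\qquad v_\pm=\tfrac12(z\pm z').$$
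The two inputs thus have a common neighbour, of norm at most $6\lambda+1\le\Delta$. Their outputs are $(2\varepsilon,4\delta)$-close, and $4\delta\le e^{-8m}$, so Lemma 4.2 applies.

By (2), the two true answers are, with probability $1-o(1)$, at most $4\lambda\gamma/24$ and at least $25(1+\alpha)^4\lambda\gamma/24$. An estimator with $\tau\le\lambda\gamma/24$ would separate them. Hence $\tau>\lambda\gamma/24$, which is the stated bound.

**Upper bound.** Apply Figure 1 to $A=\Sigma_0^{1/2}$ with $w^2=C'\ell/\varepsilon$, for a large constant $C'$.

If $\ell=d$, use $\mathsf{PSG}_t$. Adding $vv^{\mathsf T}$ multiplies each determinant on the right of (1) by a factor in $[1,1+w^{-2}]$. The log-density therefore changes by at most $\nu/(2w^2)\le\varepsilon$.

If $\ell<d$, use $\mathsf{PSG}_{\mathrm G}$, as Sheffet [She15] does. After a linear change of variables, the two laws differ only in $r$ independent coordinates $\xi$. These have variance $1$ under one law and $1+\sigma$ under the other, where $0\le\sigma\le w^{-2}$. The log-likelihood ratio is at most $(r+\|\xi\|^2)/(2w^2)$ in absolute value. By Lemma 2.2(a), this is at most $\varepsilon$ except with probability $\delta$, under either law.

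In both cases, clip and round the output to the grid $\mathcal Y$ of Theorem 3.2, which is post-processing. By Theorem 3.1(iii), the estimator $\|\widetilde Yx\|^2-w^2$ has additive error $\eta w^2+1=O(\ell/(\varepsilon\sqrt r))$. ∎
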